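# Sequential Hypothesis Testing with Byzantine Sensors: Minimax Delay to Within o(1) in the Nonarithmetic Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center tests two simple hypotheses sequentially using $m$ i.i.d. sensors, an unknown $c$ of which report arbitrary data. Here $1\le c<m/2$ is fixed, and the error levels vanish with $\alpha|\log\beta|+\beta|\log\alpha|\to0$. The minimax expected delay was known to first order, with a gap of order $\sqrt{|\log\alpha|}$ between the bounds. We determine it to within $O(1)$ when the log-likelihood ratio has finite variance, and to within $o(1)$ when it is also nonarithmetic. The expansion is explicit in the nonlattice case with a finite third moment. Its constant term depends on what the attacker sees. In the nonarithmetic case, the flip-attack is therefore not the worst attack, and an attacker who eavesdrops on honest sensors forces a strictly larger delay than one who does not. For each kind of attacker we give a detector and an attack that form an equilibrium up to $o(1)$ samples.**

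***Index Terms*—Sequential analysis, Byzantine attack, Minimax delay, Higher-order asymptotic optimality, Renewal theory.**

## I. Introduction

**Background and Motivation:**

A sequential detector in a sensor network must keep its error guarantees when some sensors lie. Li, Mo and Hao [1], [2] studied this problem for $m$ sensors of which $c<m/2$ are compromised. Let $L=|\log\alpha|$, where $\alpha$ is the type-I error level, and let $D$ be the Kullback–Leibler divergence of one observation. Theorems 2 and 3 of [1] bound the optimal worst-case expected delay $\mathcal D$ under the alternative by

$$\frac{L}{(m-2c)D}-O(1)\le\mathcal D\le\frac{L}{(m-2c)D}+O(\sqrt L).\tag{1}$$

The upper bound comes from a voting scheme, VSPRT. The lower bound comes from the flip-attack, in which compromised sensors imitate the false hypothesis. These strategies form a first-order Nash equilibrium, and at that order access to the honest observations gives the attacker no advantage [1, Remark 5]. Leading-order results are also available for Byzantine fixed-sample testing [3], Byzantine change detection [4], [5], and other sequential adversarial games [6], [7].

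More is known when the data follow one of finitely many i.i.d. laws. Lorden [8] constructed tests that are optimal to within $o(1)$; see also [9]. When several wrong hypotheses are equally close to the true one, a term of order $\sqrt L$ appears in the delay [9], [10]. Liu and Song [11] recently obtained this term, and optimality to within $O(1)$, for sequential multiple testing. These methods apply to the flip-attack. A general attacker, however, can produce dependent data and react to the honest sensors.

**Our work and contribution:**

We close the gap in (1) for fixed $m,c$, log-likelihood ratios of finite variance, and error levels satisfying (2) below.

(1) We determine the minimax delay to within $o(1)$ in the nonarithmetic case, for both attacker models of [1] (Theorem 1). Without that condition we determine it to within $O(1)$.

(2) We show that, in the nonarithmetic case, the flip-attack, the weak attacker and the strong attacker give three different constant terms.

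(3) In the same case we construct strategies in equilibrium up to $o(1)$ samples. One detector is optimal under both hypotheses.

The $O(1)$ statement is close to what [8]–[11] give. The main new part is the constant term against weak and strong attackers. Our reduction to a one-sided stopping problem follows Lorden [8]. The pairing of detector weights with attack densities is an instance of the duality between e-values and information projections [12]. The strong-attacker constant comes from splitting Föllmer's entropy formula [13] into two causal parts, in the spirit of gambling with causal side information [14].

**Organization:**

Section II gives the model and Section III the main theorem. Section IV constructs the attack and the detector. Section V evaluates the constants, and Section VI concludes. Longer proofs are in the appendices.

**Notations:**

$\Phi$ and $\varphi$ are the standard normal distribution function and density. We write $\mathbb E[X;F]=\mathbb E[X\mathbf 1_F]$ and $x^+=\max\{x,0\}$. A random variable is *nonarithmetic* if it is not concentrated on a set $b\mathbb Z$, and *nonlattice* if it is not concentrated on a set $a+b\mathbb Z$.

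## II. Problem Formulation

### A. Sequential Binary Hypothesis Testing

Under $H_\theta$, $\theta\in\{0,1\}$, the observations $z_i(n)$, $i\in\mathcal S=\{1,\dots,m\}$, $n\ge1$, are i.i.d. with law $\nu_\theta$. The laws $\nu_0,\nu_1$ are known, distinct and mutually absolutely continuous. Fix a finite version of $l=\log(\mathrm d\nu_1/\mathrm d\nu_0)$. As in [1], the following is assumed throughout.

**Assumption 1** The variance $V_\theta$ of $l$ under $\nu_\theta$ is finite for $\theta=0,1$.

Then $D_1=\int l\,\mathrm d\nu_1$, $D_0=-\int l\,\mathrm d\nu_0$, $V_0$ and $V_1$ are positive and finite.

The fusion center receives reports $y_i(n)$. Let $\mathscr F_n$ be generated by the reports up to time $n$ and a private random seed. A detection scheme $f$ consists of an $\{\mathscr F_n\}$-stopping time $T$ and an $\mathscr F_T$-measurable decision $f_T\in\{0,1\}$.

### B. Attack Model

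**Assumption 2** A time-invariant set $C\subset\mathcal S$ of $c$ sensors is compromised, where $1\le c<m/2$. The detector knows $c$ but not $C$. For $i\notin C$, $y_i(n)=z_i(n)$.

An attack $g$ specifies, for each $\theta$ and $C$, how the reports of $C$ are produced. It may use private randomness. We consider three classes $\mathcal G_{\rm fl}\subset\mathcal G_{\rm w}\subset\mathcal G_{\rm s}$.

- $\mathcal G_{\rm fl}$ contains only the *flip-attack*: the reports of $C$ are i.i.d. $\nu_{1-\theta}$ and independent of all observations.
- $\mathcal G_{\rm w}$ contains the *weak* attacks: reports at time $n$ may depend on the observations of $C$ up to and including time $n$.
- $\mathcal G_{\rm s}$ contains the *strong* attacks: they may depend on the observations of all sensors up to and including time $n$.

The last two classes are those of [1, Assumption 4]. The flip-attack of [1] uses two fixed sets, whereas ours may act on any $C$.

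### C. Performance Evaluation

Write $e_\theta^g=\max_C\mathbb P_\theta^{g,C}(T<\infty,f_T=1-\theta)$ and $\mathbb E_\theta^g[T]=\max_C\mathbb E_\theta^{g,C}[T]$. A scheme is *admissible against* $g$ if $e_0^g\le\alpha$ and $e_1^g\le\beta$. For $a\in\{\mathrm{fl},\mathrm w,\mathrm s\}$, let $\mathcal F_a$ be the set of schemes admissible against every $g\in\mathcal G_a$. The minimax delay is

$$\mathcal D_{\theta,a}=\inf_{f\in\mathcal F_a}\ \sup_{g\in\mathcal G_a}\mathbb E_\theta^g[T].$$

Unless stated otherwise, limits are taken with $m,c,\nu_0,\nu_1$ fixed and

$$\alpha,\beta\to0,\qquad\alpha|\log\beta|+\beta|\log\alpha|\to0.\tag{2}$$

This includes the regime $0<\lim\alpha/\beta<\infty$ of [1].

We state results for $\theta=1$. Those for $\theta=0$ follow by exchanging $\nu_0$ with $\nu_1$ and $\alpha$ with $\beta$. We abbreviate $\mathcal D_a=\mathcal D_{1,a}$, $D=D_1$, $V=V_1$, $L=|\log\alpha|$, and

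$$N=m-c,\qquad d=m-2c,\qquad K=\binom Nd,\qquad\mu=dD.$$

The letters $A$, $B$, $C$ always denote sets of $N$, $d$, $c$ sensors, respectively.

## III. Minimax Delay

### A. Passage Times and Ranking Constants

Define

$$S_i(n)=\sum_{k\le n}l(y_i(k)),\quad S_B(n)=\sum_{i\in B}S_i(n),\quad\tau_B(x)=\inf\{n\ge0:S_B(n)\ge x\}.$$

For $F\subset\mathcal S$, let $\mathbb P_F$ be the law under which all reports are independent, with law $\nu_1$ in $F$ and $\nu_0$ outside $F$. Thus $\mathbb P_C$ describes the flip-attack on $C$ under $H_0$, and $\mathbb P_A$ describes the flip-attack under $H_1$ with honest set $A$.

Under $\mathbb P_B$ the walk $S_B$ has drift $\mu$. We use the following facts from renewal theory [15], [16]. The mean overshoot $\mathbb E_B[S_B(\tau_B(x))-x]$ is bounded over $x\ge0$. If $l$ is nonarithmetic, so is $S_B(1)$, and there are constants $\rho\ge0$ and $\gamma\in(0,1]$ such that, as $x\to\infty$,

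$$\mu\mathbb E_B[\tau_B(x)]=x+\rho+o(1),\qquad\mathbb E_B\big[e^{x-S_B(\tau_B(x))}\big]\to\gamma.\tag{3}$$

Our benchmark is the passage time of the slowest $d$-subset of the honest sensors:

$$\sigma(x)=\max_{B\subset A}\tau_B(x),\qquad\Sigma(x)=\mathbb E_A[\sigma(x)].$$

The function $\Sigma$ does not depend on $A$. Let $Z_{(1)}<\dots<Z_{(N)}$ be the order statistics of $N$ independent standard normal variables, and put

$$\Lambda=\sum_{j\le d}Z_{(j)},\qquad\kappa=-\mathbb E[\Lambda]>0,\qquad\eta=d-\sum_{j\le d}\mathbb E[Z_{(j)}^2].$$

Finally, let $X$ be a standard Brownian motion in $\mathbb R^N$, and let

$$G=\Big\{\max_{i\le d}X_i(1)<\min_{j>d}X_j(1)\Big\},\qquad h(t,x)=\mathbb P(G\mid X(t)=x).$$

Then $\mathbb P(G)=1/K$. The *ranking constants* are $I_{\rm fl}=0$ and

$$I_{\rm w}=\log K-d\sum_{j=d+1}^N\frac1j,\qquad I_{\rm s}=\frac K2\int_0^1\mathbb E\Big[\sum_{j>d}\frac{(\partial_jh)^2}{h}(t,X(t))\Big]\mathrm dt.\tag{4}$$

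They depend only on $m$ and $c$. The next result is proved in Appendix B.

**Proposition 1** We have $0<I_{\rm w}<I_{\rm s}\le\log K$. If $m=3c$, then $I_{\rm s}=\frac12\log\binom{2c}c$.

### B. Main Result

**Theorem 1** Let Assumptions 1 and 2 hold, let $a\in\{\mathrm{fl},\mathrm w,\mathrm s\}$, and take the limit (2).

(i) The minimax delay satisfies
$$\mathcal D_a=\Sigma(L)+O(1)=\frac L\mu+\kappa\sqrt{\frac{VL}{\mu^3}}+o(\sqrt L).$$

(ii) If $l$ is nonarithmetic, then
$$\mathcal D_a=\Sigma(L)+\frac{\log\gamma+I_a}{\mu}+o(1).\tag{5}$$

(iii) If $l$ is nonlattice and $\int|l|^3\mathrm d\nu_1<\infty$, then, with $\Theta=\int(l-D)^3\mathrm d\nu_1$,
$$\mathcal D_a=\frac L\mu+\kappa\sqrt{\frac{VL}{\mu^3}}+\frac{\rho+\log\gamma+I_a}{\mu}+\frac{V(\mathbb E[\Lambda^2]-d)}{2\mu^2}+\frac{\Theta\eta}{6V\mu}+o(1).\tag{6}$$

The proof is given at the end of Section IV. With Proposition 1, it separates the three attackers.

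**Corollary 1** If $l$ is nonarithmetic, then
$$\mathcal D_{\rm w}-\mathcal D_{\rm fl}\to I_{\rm w}/\mu>0,\qquad\mathcal D_{\rm s}-\mathcal D_{\rm w}\to(I_{\rm s}-I_{\rm w})/\mu>0.$$

**Remark 1** By part (i), the lower bound in (1) is loose by order $\sqrt L$. If the compromised sensors withhold their votes, the equilibrium VSPRT of [1] waits for all $N$ honest walks to reach $L/d+O(1)$. By the argument of Lemma 3, this takes expected time $L/\mu+d\,\mathbb E[Z_{(N)}]\sqrt{VL/\mu^3}+o(\sqrt L)$. Since $d\,\mathbb E[Z_{(N)}]>\kappa$ for $d\ge2$, that scheme then loses order $\sqrt L$ samples.

## IV. Equilibrium Strategies

### A. Ranking Weights

We first describe the idea. A type-I error occurs when $d$ honest sensors $B$ happen to look like $\nu_1$ and side with $C$. The same data could arise under $H_1$ with honest set $B\cup C$. In that case the threshold for $S_B$ affects the delay only if $B$ is the slowest subset, that is, if every sensor in $B$ trails every sensor in $C$. The detector therefore wants to spend its error budget on this ranking, and the attacker wants to make the ranking likely. Of the $\log K$ nats at stake, the attacker secures $I_a$ and the detector keeps the rest.

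The ranking is read shortly before the test ends. By Lemma 2 in Appendix A, there is a deterministic time $n_0\sim L/\mu$ such that the event $J_B=\{\tau_B(L-\sqrt L)>n_0\}$ satisfies

$$L\,\mathbb P_B(J_B^{\,\mathsf c})\to0.\tag{7}$$

Put $n_1=\lfloor\sqrt{n_0}\rfloor$. For disjoint $C$ and $B$, define

$$G_{C,B}=\Big\{\max_{i\in B}S_i(n_0)<\min_{j\in C}S_j(n_0)\Big\},\qquad\mathscr E_{C,B}=\big\{\{i\notin C:S_i(n_1)>0\}=B\big\}.$$

For fixed $C$ the events $\mathscr E_{C,B}$ are disjoint. By the law of large numbers, $\mathbb P_{B\cup C}(\mathscr E_{C,B})\to1$.

**Lemma 1** Fix $a$ and $\delta>0$. There is $\epsilon\in(0,1)$ such that, for all large $L$, there are statistics $W_{C,B},R_{C,B}\in[\epsilon,1/\epsilon]$, depending only on the reports of $B\cup C$ up to time $n_0$, with the following properties.

(i) For every $g\in\mathcal G_a$, $\ \mathbb E_0^{g,C}\big[W_{C,B}\,e^{S_B(n_0)}\big]\le1$.

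(ii) There is $g_\delta\in\mathcal G_a$, equal to the flip-attack under $H_1$, for which the law of the reports under $\mathbb P_0^{g_\delta,C}$ has a density with respect to $\mathbb P_C$. This density is at least $\epsilon$ everywhere and at least $R_{C,B}$ on $\mathscr E_{C,B}$.

(iii) As $L\to\infty$,
$$\liminf\mathbb E_{B\cup C}[\log W_{C,B}\mid G_{C,B}]\ge\log K-I_a-\delta,$$
$$\liminf\mathbb E_{B\cup C}[\log R_{C,B}\mid G_{C,B}]\ge I_a-\delta.$$

Appendix B gives the constructions. The weak attacker tilts the flip-attack towards large values of $\min_{j\in C}S_j(n_0)$. The strong attacker identifies $B$ and steers its own walks above those of $B$.

### B. Fundamental Limits

**Theorem 2** (i) Every scheme admissible against the flip-attack $g$ has $\mathbb E_1^g[T]\ge\Sigma(L)-O(1)$.

(ii) Let $l$ be nonarithmetic. There is $g_a^*\in\mathcal G_a$, depending on $\alpha$, such that every scheme admissible against $g_a^*$ has
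$$\mathbb E_1^{g_a^*}[T]\ge\Sigma(L)+\frac{\log\gamma+I_a}\mu-o(1).$$

Both remainders are uniform over schemes. The proof is in Appendix C.

### C. Achievability

The detector chooses $H_1$ once, for every candidate $C$, some $d$ sensors outside $C$ have supplied enough evidence. The *subset SPRT* does so at time

$$T^+=\max_C\min_{B\subset\mathcal S\setminus C}\tau_B(L+\log K).\tag{8}$$

The *ranked subset SPRT* uses data-dependent thresholds:

$$b_{C,B}=L+\log(K\gamma)+\delta-\log W_{C,B},$$
$$T^+=\max_C\min_{B\subset\mathcal S\setminus C}\max\{n_0,\tau_B(b_{C,B})\}.\tag{9}$$

This is a stopping time because the thresholds are $\mathscr F_{n_0}$-measurable. In both schemes, define $T^-$ by exchanging the hypotheses. Stop at $T=\min\{T^+,T^-\}$, and choose $H_1$ if and only if $T^+\le T^-$.

**Theorem 3** (i) The subset SPRT belongs to $\mathcal F_{\rm s}$, and $\sup_{g\in\mathcal G_{\rm s}}\mathbb E_1^g[T]\le\Sigma(L)+O(1)$.

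(ii) Let $l$ be nonarithmetic. If $\delta\to0$ slowly enough, the ranked subset SPRT $f_a^*$ belongs to $\mathcal F_a$ for all small $\alpha,\beta$, and
$$\sup_{g\in\mathcal G_a}\mathbb E_1^g[T]\le\Sigma(L)+\frac{\log\gamma+I_a}\mu+o(1).$$

The same schemes satisfy the corresponding bounds under $H_0$. The proof is in Appendix D.

**Corollary 2** Let $l$ be nonarithmetic, and write $\mathcal T(f,g)=\mathbb E_1^g[T]$. Uniformly over $g\in\mathcal G_a$ and over $f$ admissible against $g_a^*$,
$$\mathcal T(f_a^*,g)-o(1)\le\mathcal T(f_a^*,g_a^*)\le\mathcal T(f,g_a^*)+o(1).$$

**Proof (of Theorem 1 and Corollary 2)** Parts (i) of Theorems 2 and 3, with Lemma 3, give Theorem 1(i). Parts (ii) give (5). They both apply to the pair $(f_a^*,g_a^*)$, which gives the corollary. Inserting Lemma 4 of Appendix E into (5) gives (6). □

**Remark 2** Suppose the sensors form a strongly connected graph and only observations are manipulated. If all reports are flooded, each node can run $f_a^*$ with a lag equal to the diameter, and is then within $O(1)$ of the centralized optimum. Unlike the distributed scheme of [1], this does not use a bounded number of messages.

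## V. Numerical Example

For $m=3c$ both ranking constants have closed forms, evaluated in Table I.

TABLE I. Ranking constants (nats)

| $(m,c)$ | $(3,1)$ | $(6,2)$ | $(9,3)$ | $(15,5)$ |
|---|---|---|---|---|
| $I_{\rm w}$ | 0.193 | 0.625 | 1.146 | 2.301 |
| $I_{\rm s}$ | 0.347 | 0.896 | 1.498 | 2.765 |

Along this family, Stirling's formula gives $I_{\rm s}-I_{\rm w}=\frac14\log(\pi c/e)+O(1/c)$. Eavesdropping thus costs as much delay as dividing $\alpha$ by about $(\pi c/e)^{1/4}$.

For $m=3$, $c=1$ and unit-variance Gaussian observations with means $\pm1$, formula (6) reads

$$\mathcal D_a=\frac L2+\sqrt{\frac L{2\pi}}+\frac{\rho+\log\gamma+I_a}2+o(1),\qquad I_{\rm w}=\log2-\tfrac12,\quad I_{\rm s}=\tfrac12\log2.$$

## VI. Conclusion and Future Work

For nonarithmetic log-likelihood ratios with finite variance, we have determined the minimax delay with Byzantine sensors to within $o(1)$. The attacker's information first appears in the constant term. For arithmetic laws our result is accurate only to $O(1)$. The optimal scheme also enumerates all pairs $(C,B)$, and we give no rate for the remainder. The arithmetic constant and a cheaper implementation are left for future work.

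## Appendix A: Lemmas on First Passage Times

In Lemma 2 we work under $\mathbb P_B$ and drop the subscript $B$. Put $Y_B(n)=S_B(n)-\mu n$.

**Lemma 2** (i) There is a constant $c_0$ such that $\mathbb E[\tau(x)^2]\le c_0e^x$ for all real $x$, and $\mathbb E[\tau(x);F]\le c_0\big(x\,\mathbb P(F)+e^{-x/2}\big)$ for all $x\ge1$ and all events $F$.

(ii) There is $n_0\sim L/\mu$ satisfying (7).

(iii) Let $l$ be nonarithmetic. Let $T$ range over the finite stopping times of a filtration to which $S$ is adapted and of which its future increments are independent. As $x\to\infty$,
$$\inf_T\mathbb E\big[\mu T+e^{x-S(T)}\big]\ge x+\rho+\log\gamma+1-o(1).$$

**Proof** (i) Since $\nu_0\ne\nu_1$, we have $\mathbb E[e^{-S(1)/2}]=e^{-\zeta}$ with $\zeta>0$. Hence $\mathbb P(\tau(x)>n)\le\mathbb P(S(n)<x)\le e^{x/2-\zeta n}$. Summation gives the first bound for $x>0$, and $\tau(x)=0$ for $x\le0$. For the second bound, split $\tau(x)$ at $\lceil x/\zeta\rceil$.

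(ii) Fix $s\in(0,1)$ and let $n=\lfloor(1-s)L/\mu\rfloor$. For large $L$, the event $\tau(L-\sqrt L)\le n$ implies $\max_{k\le n}Y(k)\ge sL/2$. Doob's inequality for the submartingale $((Y(k)-sL/4)^+)^2$ bounds its probability by
$$16(sL)^{-2}\,\mathbb E[Y(n)^2;Y(n)>sL/4].$$
This is $o(1/L)$ because $Y(n)^2/n$ is uniformly integrable. Now let $s\to0$ slowly.

(iii) This is the one-sided problem of [8]. Let $v(\lambda)=\inf_T\mathbb E[\mu T+\lambda e^{-S(T)}]$. The problem is Markov, with nonnegative terminal cost and constant positive sampling cost. Its value therefore does not depend on the filtration, and it is optimal to stop when $\lambda e^{-S(n)}$ first enters $\{u:v(u)=u\}$ [17, Chs. 4–5].

The function $v$ is concave, with $v(0)=0$ and $v(u)\le u$. Equality holds for $u\le\mu$. It fails for large $u$, as $T=\tau(1)$ shows. So the stopping set is an interval $[0,\lambda^*]$ with $0<\lambda^*<\infty$, and $\tau(x-\log\lambda^*)$ is optimal for $\lambda=e^x$. By (3), its cost is $x-\log\lambda^*+\rho+\gamma\lambda^*+o(1)$. Finally, $\gamma\lambda^*-\log(\gamma\lambda^*)\ge1$. □

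For fixed $A$ and $B\subset A$, write $G_B=G_{A\setminus B,B}$. These $K$ events are disjoint.

**Lemma 3** Fix $\Delta\ge0$. Then $\mathbb P_A(G_B)\to1/K$. With $\mathbb P_A$-probability tending to one, some $G_B$ occurs and, for this $B$,
$$\tau_B(L-\Delta)>n_0\quad\text{and}\quad\tau_B(L-\Delta)>\tau_{B'}(L+\Delta)\ \text{ for all }B'\subset A,\ B'\ne B.\tag{10}$$
Moreover, $\Sigma(L)=L/\mu+\kappa\sqrt{VL/\mu^3}+o(\sqrt L)$.

**Proof** The first claim follows from the central limit theorem, and the first inequality in (10) from (7).

For fixed $x$, we have $\tau_B(L+x)/n_0\to1$ in probability. Kolmogorov's inequality then gives $Y_B(\tau_B(L+x))=Y_B(n_0)+o_P(\sqrt L)$. Since the overshoot has bounded mean,
$$\mu\tau_B(L+x)=L-Y_B(n_0)+o_P(\sqrt L).\tag{11}$$
On $G_B$, the quantity $\min_{B'\ne B}Y_{B'}(n_0)-Y_B(n_0)$ is the gap between the $d$-th and $(d+1)$-th smallest of the $S_i(n_0)$, $i\in A$. Divided by $\sqrt{n_0V}$, this gap converges in law to $Z_{(d+1)}-Z_{(d)}>0$. This proves (10).

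By (11), $(\mu\sigma(L)-L)/\sqrt{VL/\mu}$ converges in law to $-\Lambda$. It is uniformly integrable, because the overshoots have bounded means and $\mathbb E_A[Y_B(\tau_B(L))^2]=dV\,\mathbb E_A[\tau_B(L)]=O(L)$. Hence the means converge. □

## Appendix B: Proof of Proposition 1 and Lemma 1

We use Föllmer's formula [13]. Let $\psi\ge0$ be bounded with $\mathbb E[\psi(X(1))]=1$, and put $\Psi(t,x)=\mathbb E[\psi(X(1))\mid X(t)=x]$. Then

$$\mathbb E[(\psi\log\psi)(X(1))]=\frac12\int_0^1\mathbb E\Big[\frac{|\nabla\Psi|^2}{\Psi}(t,X(t))\Big]\mathrm dt.\tag{12}$$

To see this, note that $\Psi$ is smooth and positive for $t<1$. Apply Itô's formula to the bounded process $\Psi\log\Psi$, localize, and let $t\to1$.

In this appendix, label $B=\{1,\dots,d\}$ and $C=\{d+1,\dots,N\}$. Let $\mathbb P^*=\mathbb P(\cdot\mid G)$, whose density up to time $t$ is $Kh(t,X(t))$. Put $v(t)=\nabla\log h(t,X(t))$. By (4), and by (12) with $\psi(X(1))=K\mathbf 1_G$,

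$$\frac12\mathbb E^*\!\int_0^1\sum_{j\in C}v_j^2\,\mathrm dt=I_{\rm s},\qquad\frac12\mathbb E^*\!\int_0^1\sum_{i\in B}v_i^2\,\mathrm dt=\log K-I_{\rm s}.\tag{13}$$

By Girsanov's theorem, $X(t)-\int_0^tv(s)\,\mathrm ds$ is a $\mathbb P^*$-Brownian motion.

Let $U=\Phi(\min_{j\in C}X_j(1))$, so that $\mathbb P(G\mid X_C)=U^d$. Under $\mathbb P^*$, $U$ is distributed as the $(d+1)$-th smallest of $N$ independent uniform variables. Hence $\mathbb E^*[\log U]=-\sum_{j=d+1}^N1/j$, and

$$\mathbb E^*[\log(KU^d)]=I_{\rm w}.\tag{14}$$

**Proof (of Proposition 1)** We have $I_{\rm w}=\sum_{j=1}^c[\log(1+d/j)-d/(d+j)]>0$, and (13) gives $I_{\rm s}\le\log K$.

Put $\bar h(t,x_C)=\mathbb E[h(t,X_B(t),x_C)]$. By (14), and by (12) with $\psi(X(1))=KU^d$,
$$I_{\rm w}=\frac K2\int_0^1\mathbb E\Big[\frac{|\nabla\bar h|^2}{\bar h}(t,X_C(t))\Big]\mathrm dt.$$
The Cauchy–Schwarz inequality gives
$$\frac{|\nabla\bar h|^2}{\bar h}(t,x_C)\le\mathbb E\Big[\frac{|\nabla_Ch|^2}{h}(t,X_B(t),x_C)\Big],$$
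so $I_{\rm w}\le I_{\rm s}$. If equality held, then for some $t\in(0,1)$ the continuous function $\nabla_C\log h$ would not depend on $x_B$. Then $h(t,x_B,x_C)$ would factor into a function of $x_B$ and a function of $x_C$, so that
$$h(t,0,0)\,h(t,s\mathbf 1,s\mathbf 1)=h(t,s\mathbf 1,0)\,h(t,0,s\mathbf 1).$$
The left side equals $K^{-2}$, while the right side tends to $0$ as $s\to\infty$. Hence $I_{\rm w}<I_{\rm s}$.

If $m=3c$, then $d=c$. The map $(x_B,x_C)\mapsto(-x_C,-x_B)$ preserves $G$ and the law of $X$, so the two quantities in (13) are equal. □

**Proof (of Lemma 1)** Let $\tilde{\mathbb P}$ be obtained from $\mathbb P_0^{g,C}$ by changing the law of the observations of $B$ to $\nu_1$ and keeping the attack rule. Property (i) says that $\tilde{\mathbb E}[W_{C,B}]\le1$.

It suffices to find nonnegative statistics $W^0,R^0$ of the reports of $B\cup C$ up to $n_0$ such that:

- $\tilde{\mathbb E}[W^0]\le1$ for every $g\in\mathcal G_a$.
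- Some attack in $\mathcal G_a$ has, under $H_0$, a density with respect to $\mathbb P_C$ that equals $R^0$ on $\mathscr E_{C,B}$, for every $B$.
- Under $\mathbb P_{B\cup C}(\cdot\mid G_{C,B})$, $W^0$ and $R^0$ converge in law to variables with integrable logarithms, whose means are at least $\log K-I_a-\delta/2$ and $I_a-\delta/2$, respectively.

Indeed, apply the map $w\mapsto\min\{\epsilon+(1-\epsilon)w,1/\epsilon\}$ to both statistics, and let the attacker use the plain flip-attack with probability $\epsilon$. This gives (i) and (ii). The logarithm of this map is bounded, continuous, and at least $\log(1-\epsilon)+\min\{\log w,\log(1/\epsilon)\}$. So (iii) holds for small $\epsilon$.

*Flip-attack.* Take $R^0=1$ and $W^0=\mathbf 1_{G_{C,B}}/\mathbb P_{B\cup C}(G_{C,B})$. The conditional limits are $1$ and $K$.

*Weak attacker.* Let $F(x)=\mathbb P_B(S_i(n_0)<x)$ for $i\in B$, and let $\Pi=F(\min_{j\in C}S_j(n_0))^d$. Take
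$$W^0=\mathbf 1_{G_{C,B}}/\Pi\quad(W^0=0\text{ if }\Pi=0),\qquad R^0=\Pi/\mathbb P_{B\cup C}(G_{C,B}).$$
The reports of a weak attacker are independent of the observations of $B$. Hence $\Pi$ is the $\tilde{\mathbb P}$-probability of $G_{C,B}$ given those reports, and $\tilde{\mathbb E}[W^0]\le1$.

The statistic $R^0$ does not depend on $B$. It is a probability density, with respect to $\nu_1^{\otimes cn_0}$, for the first $n_0$ reports of $C$. The attacker draws these reports from it in advance and flips afterwards. By the central limit theorem, the conditional limits of $W^0$ and $R^0$ are $U^{-d}$ and $KU^d$ under $\mathbb P^*$. Now use (14).

*Strong attacker.* Fix an integer $q\ge2$ and $r>0$. Put $\phi_{i,0}=0$. For $1\le j<q$, let $\phi_{i,j}$ be $\partial_i\log h(j/q,\cdot)$ clipped to $[-r,r]$. Put $u_i(t)=\phi_{i,j}(X(j/q))$ for $j/q<t\le(j+1)/q$. For $Q\in\{B,C\}$, define
$$M_Q=\exp\sum_{i\in Q}\Big(\int_0^1u_i\,\mathrm dX_i-\frac12\int_0^1u_i^2\,\mathrm dt\Big).$$
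Since $X$ has drift $v$ under $\mathbb P^*$,
$$\mathbb E^*[\log M_Q]=\frac12\mathbb E^*\!\int_0^1\sum_{i\in Q}\big(v_i^2-(u_i-v_i)^2\big)\mathrm dt.$$
The process $v$ is continuous on $[0,1)$ and square integrable. So $u\to v$ in $L^2(\mathrm dt\times\mathbb P^*)$ as first $q\to\infty$ and then $r\to\infty$. By (13), we can fix $q,r$ such that $\mathbb E^*[\log M_B]\ge\log K-I_{\rm s}-\delta/2$ and $\mathbb E^*[\log M_C]\ge I_{\rm s}-\delta/2$.

We now discretize. Let $\bar l=(l-D)/\sqrt V$, and let $\xi$ be $\bar l\,\mathbf 1\{|\bar l|\le n_0^{1/4}\}$ minus its $\nu_1$-mean. Let $k_j=\lfloor jn_0/q\rfloor$, and let $\hat X^j$ have coordinates $(S_i(k_j)-k_jD)/\sqrt{n_0V}$, $i\in B\cup C$. For $k_j<n\le k_{j+1}$, put $u_{i,n}=\phi_{i,j}(\hat X^j)$. Define
$$\hat M_Q=\prod_{n\le n_0}\prod_{i\in Q}\Big(1+\frac{u_{i,n}\,\xi(y_i(n))}{\sqrt{n_0}}\Big),\qquad W^0=\hat M_B,\quad R^0=\hat M_C.$$
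Each factor is within $2rn_0^{-1/4}$ of $1$, hence positive for large $L$.

The coefficients $u_{i,n}$ depend only on reports before time $n$. Under $\tilde{\mathbb P}$, for any strong attack, the observations of $B$ at time $n$ are independent of those reports and have law $\nu_1^{\otimes d}$. So the partial products of $W^0$ form a martingale, and $\tilde{\mathbb E}[W^0]=1$.

The attacker flips up to time $n_1$. If some $\mathscr E_{C,B}$ occurs, then for $n_1<n\le n_0$ it draws the reports $y_i(n)$, $i\in C$, conditionally independently from $(1+u_{i,n}\xi/\sqrt{n_0})\,\mathrm d\nu_1$. In all other cases, and after $n_0$, it flips. For large $L$ we have $n_1\le k_1$, so $u_{i,n}=0$ for $n\le n_1$. The density on $\mathscr E_{C,B}$ is therefore $R^0$.

Finally, $\xi\to\bar l$ in $L^2(\nu_1)$. Under $\mathbb P_{B\cup C}$, the sums over each block therefore satisfy $n_0^{-1/2}\sum(\xi-\bar l)(y_i(n))\to0$ and $n_0^{-1}\sum\xi(y_i(n))^2\to1/q$ in probability. Use $\log(1+x)=x-x^2/2+O(|x|^3)$ and the central limit theorem for the $q$ block sums. It follows that $(\hat X^q,\hat M_B,\hat M_C)$ converges in law to $(X(1),M_B,M_C)$. The ranking event has a null boundary, so the conditional laws converge too. □

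## Appendix C: Proof of Theorem 2

**Proof** Fix $\delta>0$ and $r>0$, and let the scheme be admissible against $g_\delta$. We may assume that $T<\infty$ almost surely under every $\mathbb P_A$, since otherwise the delay is infinite. Let $T_1=T$ if the scheme stops and chooses $H_1$, and $T_1=\infty$ otherwise. All remainders below are uniform over schemes.

*Step 1: the error budget.* On $\mathscr F_n$ we have $\mathrm d\mathbb P_C/\mathrm d\mathbb P_{B\cup C}=e^{-S_B(n)}$. By Lemma 1(ii),
$$\mathbb E_{B\cup C}\big[e^{L-S_B(T_1)};T_1<\infty\big]=\mathbb P_C(T_1<\infty)/\alpha\le1/\epsilon.\tag{15}$$
Define
$$p_{C,B}=\mathbb E_{B\cup C}\big[R_{C,B}\,e^{L-S_B(T_1)};\mathscr E_{C,B},\,n_0<T_1<\infty\big].$$
The same change of measure gives $\alpha p_{C,B}\le\mathbb P_0^{g_\delta,C}(\mathscr E_{C,B},T_1<\infty)$. Hence $\sum_Bp_{C,B}\le1$ for every $C$. There are $\binom mc$ sets $C$ and equally many sets $A$, so some $A$ satisfies
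$$\sum_{B\subset A}p_{A\setminus B,B}\le1.\tag{16}$$
From now on we work under $\mathbb P_A$ for this $A$ and drop the index $C=A\setminus B$.

*Step 2: truncation.* By the strong Markov property at $T_1$, Lemma 2(i) and (15),
$$\mathbb E\big[((\tau_B(L)-T_1)^+)^2\big]\le c_0/\epsilon.$$
Likewise, $\mathbb E[(\tau_B(L+r)-\tau_B(L))^2]\le c_0e^r$. Put
$$\tilde T=\min\{T_1,\sigma(L+r)\},\qquad\tilde T_B=\min\{T_1,\tau_B(L+r)\}.$$
The two bounds show that $\tilde T-\sigma(L)$ and every $\tilde T_B-\tau_B(L)$ are bounded in mean square.

We have $\tilde T\le T+\sigma(L+r)\mathbf 1\{f_T=0\}$ and $\mathbb P(f_T=0)\le\beta$. Lemma 2(i) and $\beta L\to0$ give
$$\mathbb E[T]\ge\mathbb E[\tilde T]-o(1).\tag{17}$$
In particular $\mathbb E[T]\ge\Sigma(L)-O(1)$. Taking $a=\mathrm{fl}$ proves part (i).

*Step 3: reduction to one walk.* On $J_B\cap\{T_1\le n_0\}$ we have $L-S_B(T_1)\ge\sqrt L$. So (15) and (7) give $\mathbb P(T_1\le n_0)\to0$. The events
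$$\Omega_B=G_B\cap\mathscr E_B\cap J_B\cap\{T_1>n_0\}\in\mathscr F_{n_0}$$
are therefore disjoint and satisfy $\mathbb P(G_B\setminus\Omega_B)\to0$. By Lemma 3 with $\Delta=r$, the identity
$$\tilde T-\sigma(L)=\sum_B\mathbf 1_{\Omega_B}\big(\tilde T_B-\tau_B(L)\big)$$
holds with probability tending to one. Both sides are bounded in mean square, so (17) gives
$$\mathbb E[T]-\Sigma(L)\ge\sum_B\mathbb E[\tilde T_B-\tau_B(L);\Omega_B]-o(1).\tag{18}$$

*Step 4: the one-sided bound.* On $\Omega_B$ we have $\tilde T_B>n_0$ and $L-S_B(n_0)\ge\sqrt L$. Apply Lemma 2(iii) to the walk restarted at $n_0$, with $x=L-S_B(n_0)+\log R_B$. Then subtract the expression for $\mu\mathbb E[\tau_B(L)-n_0\mid\mathscr F_{n_0}]$ given by (3). Uniformly on $\Omega_B$,
$$\mathbb E\big[\mu(\tilde T_B-\tau_B(L))+R_Be^{L-S_B(\tilde T_B)}\,\big|\,\mathscr F_{n_0}\big]\ge\log R_B+\log\gamma+1-o(1).$$
Also,
$$R_Be^{L-S_B(\tilde T_B)}\le R_Be^{L-S_B(T_1)}\mathbf 1\{T_1<\infty\}+e^{-r}/\epsilon.$$
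Integrate over $\Omega_B$ and sum over $B$. By (18), Lemma 1(iii) and (16),
$$\begin{aligned}\mu(\mathbb E[T]-\Sigma(L))&\ge I_a-\delta+\log\gamma+1-\sum_Bp_B-e^{-r}/\epsilon-o(1)\\&\ge I_a+\log\gamma-\delta-e^{-r}/\epsilon-o(1).\end{aligned}$$
Choose $r$ with $e^{-r}/\epsilon\le\delta$. Part (ii) follows by taking $g_a^*=g_\delta$ with $\delta\to0$ slowly enough. □

## Appendix D: Proof of Theorem 3

**Proof** We treat $T^+$. The argument for $T^-$ is symmetric.

(i) Under $H_0$ with compromised set $C$, the process $e^{S_B(n)}$ is a mean-one martingale for each of the $K$ sets $B\subset\mathcal S\setminus C$. The maximal inequality gives $\mathbb P_0^{g,C}(T^+<\infty)\le Ke^{-L-\log K}=\alpha$.

Under $H_1$ with honest set $A$, every $A\setminus C$ contains a $d$-set. Hence $T\le\sigma(L+\log K)$. By Lemma 2(i) and the strong Markov property, its mean is $\Sigma(L)+O(1)$.

(ii) Fix $\delta$. There is a constant $\Delta$ with $|b_{C,B}-L|\le\Delta$ whatever the reports are.

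*Error probability.* Work under $\mathbb P_0^{g,C}$ with $g\in\mathcal G_a$. If $T^+<\infty$, then $\tau_B(b_{C,B})<\infty$ for one of the $K$ honest sets $B\subset\mathcal S\setminus C$.

For large $L$, the event $J_B$ is determined by time $\tau_B(L-\Delta)$. Changing the law of $B$ to $\nu_1$ and using (7),
$$\mathbb P_0^{g,C}\big(J_B^{\,\mathsf c},\ \tau_B(L-\Delta)<\infty\big)\le e^{\Delta-L}\,\mathbb P_B(J_B^{\,\mathsf c})=o(\alpha).$$
On $J_B$, the walk must gain $x=b_{C,B}-S_B(n_0)\ge\sqrt L-\Delta$ after time $n_0$. By the same change of measure and (3), this has conditional probability $(\gamma+o(1))e^{-x}$. Lemma 1(i) gives
$$\mathbb P_0^{g,C}\big(J_B,\ \tau_B(b_{C,B})<\infty\big)\le(\gamma+o(1))\,\mathbb E_0^{g,C}\big[e^{S_B(n_0)-b_{C,B}}\big]\le(1+o(1))\frac{\alpha e^{-\delta}}K.$$
The remainders do not depend on $g$. Summing over $B$ gives $e_0^g\le\alpha$ for all large $L$.

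*Delay.* Work under $H_1$ with honest set $A$ and any attack. For $B\subset A$, the threshold $b_B=b_{A\setminus B,B}$ depends only on honest data.

Suppose that $G_B$ and (10) hold. The candidate $C=A\setminus B$ contributes at most $\tau_B(b_B)$ to the maximum in (9). For any other $C$, the set $A\setminus C$ contains a $d$-set $B'\ne B$. That candidate contributes at most $\max\{n_0,\tau_{B'}(L+\Delta)\}\le\tau_B(b_B)$. So on this event $T^+\le\tau_B(b_B)$ and $\sigma(L)=\tau_B(L)$.

In all cases $T^+\le\max\{n_0,\sigma(L+\Delta)\}$, so $T^+-\sigma(L)$ is at most
$$\Xi=n_0\mathbf 1\{\sigma(L)\le n_0\}+\sum_{B\subset A}\big(\tau_B(L+\Delta)-\tau_B(L-\Delta)\big).$$
The variable $\Xi$ also bounds each $|\tau_B(b_B)-\tau_B(L)|$. It does not depend on the attack, and it is uniformly integrable by (7) and Lemma 2(i). Lemma 3 therefore gives, uniformly over attacks,
$$\mathbb E[T^+]-\Sigma(L)\le\sum_B\mathbb E_A\big[\tau_B(b_B)-\tau_B(L);G_B\cap J_B\big]+o(1).$$
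Condition on $\mathscr F_{n_0}$, and use (3) and then Lemma 1(iii):
$$\mu\big(\mathbb E[T^+]-\Sigma(L)\big)\le\sum_B\mathbb E_A[b_B-L;G_B]+o(1)\le\log\gamma+I_a+2\delta+o(1).$$
Letting $\delta\to0$ slowly enough preserves the error bound and proves the claim. □

## Appendix E: Expansion of the Benchmark

**Lemma 4** If $l$ is nonlattice and $\int|l|^3\mathrm d\nu_1<\infty$, then
$$\Sigma(L)=\frac{L+\rho}\mu+\kappa\sqrt{\frac{VL}{\mu^3}}+\frac{V(\mathbb E[\Lambda^2]-d)}{2\mu^2}+\frac{\Theta\eta}{6V\mu}+o(1).$$

Related expansions under a Cramér condition appear in [10] and [9, Remark 1]. The latter has a squared mean where our formula has $\mathbb E[\Lambda^2]-d$. The proof below does not use those expansions.

**Proof** Work under $\mathbb P_A$. Let $\chi$ be the number of $n\ge0$ with $\min_{B\subset A}S_B(n)<L$. Let $\Lambda_k(w)$ be the sum of the $k$ smallest coordinates of a vector $w$. Put
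$$X_i^{(n)}=\frac{S_i(n)-nD}{\sqrt{nV}}\ \ (i\in A),\qquad x_n=\frac{L-\mu n}{\sqrt{nV}},$$
and $\Gamma_n(x)=\sqrt n\,[\mathbb P(\Lambda_d(X^{(n)})<x)-\mathbb P(\Lambda<x)]$. Then
$$\mathbb E[\chi]=1+\sum_{n\ge1}\mathbb P(\Lambda<x_n)+\sum_{n\ge1}n^{-1/2}\Gamma_n(x_n).\tag{19}$$

*Step 1: the Gaussian part.* The first two terms of (19) add up to $\mathbb E\lceil t\rceil$, where $t>0$ solves $\mu t+\Lambda\sqrt{Vt}=L$. Solving the quadratic,
$$t=\frac L\mu-\Lambda\sqrt{\frac{VL}{\mu^3}}+\frac{V\Lambda^2}{2\mu^2}+O\big(|\Lambda|^3L^{-1/2}\big).$$
Since $\Lambda$ has a density, the Riemann–Lebesgue lemma shows that $t$ is asymptotically uniform modulo one. Hence $\mathbb E\lceil t\rceil=\mathbb E[t]+\frac12+o(1)$.

*Step 2: the correction.* Let $F_n(s)=\mathbb P(X_i^{(n)}<s)$. The Edgeworth expansion [18, Sec. XVI.4] and the nonuniform Berry–Esseen bound [19, Ch. V] state that
$$\sqrt n\,(F_n-\Phi)(s)\to\frac{\Theta}{6V^{3/2}}(1-s^2)\varphi(s)\ \text{ uniformly},\qquad\sqrt n\,|F_n-\Phi|(s)\le\frac{c_1}{(1+|s|)^3}.$$

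Replace the coordinates of $X^{(n)}$ by standard normal variables one at a time. Let $s$ be the coordinate being replaced and $w$ the vector of the other $N-1$. Since $\Lambda_d(s,w)=\min\{s+\Lambda_{d-1}(w),\Lambda_d(w)\}$, each replacement contributes
$$\sqrt n\,\mathbb E\big[(F_n-\Phi)(x-\Lambda_{d-1}(w));\ \Lambda_d(w)\ge x\big]$$
to $\Gamma_n(x)$. The third moments of $w$ are bounded, and $1+|x|\le(1+|x-\Lambda_{d-1}(w)|)(1+\|w\|_1)$. Hence $|\Gamma_n(x)|\le c_2(1+|x|)^{-3}$. Moreover, if $x'_n\to x$, then $\Gamma_n(x_n')$ tends to
$$\Gamma(x)=\frac{N\Theta}{6V^{3/2}}\,\mathbb E\big[(1-s^2)\varphi(s);\ s\le w_{(d)}\big],\qquad s=x-\Lambda_{d-1}(w),$$
where $w$ is now standard normal and $w_{(d)}$ is its $d$-th smallest coordinate. Since $(s\varphi(s))'=(1-s^2)\varphi(s)$,
$$\int\Gamma=\frac{\Theta}{6V^{3/2}}\,N\mathbb E[w_{(d)}\varphi(w_{(d)})]=\frac{\Theta\eta}{6V^{3/2}}.$$
The last equality holds because $\sum_{j\le d}\mathbb E[Z_{(j)}^2]=N\mathbb E[\Phi(w_{(d)})-w_{(d)}\varphi(w_{(d)})]$ and $N\mathbb E[\Phi(w_{(d)})]=d$.

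The last sum in (19) is the integral of the function equal to $\Gamma_n(x_n)/[\sqrt n\,(x_n-x_{n+1})]$ on $(x_{n+1},x_n]$. The denominator is at least $\mu/\sqrt{8V}$. On the interval containing a fixed $x$, it tends to $\mu/\sqrt V$ as $L\to\infty$. The spacings $x_n-x_{n+1}$ are bounded when $x_{n+1}<0$, so the function is dominated by a multiple of $(1+|x|)^{-3}$. The sum therefore tends to $(\sqrt V/\mu)\int\Gamma$, and
$$\mathbb E[\chi]=\frac L\mu+\kappa\sqrt{\frac{VL}{\mu^3}}+\frac{V\mathbb E[\Lambda^2]}{2\mu^2}+\frac12+\frac{\Theta\eta}{6V\mu}+o(1).\tag{20}$$

*Step 3: from $\chi$ to $\sigma$.* Let $\chi_B$ be the number of $n\ge0$ with $S_B(n)<L$. Steps 1 and 2 with $N=d$ and $w_{(d)}=\infty$ give $\mathbb E[\chi_B]=L/\mu+dV/(2\mu^2)+\frac12+o(1)$. By (3),
$$\mathbb E[\chi_B-\tau_B(L)]\to\omega:=\frac{dV}{2\mu^2}+\frac12-\frac\rho\mu.\tag{21}$$

We have $0\le\chi-\sigma(L)\le\sum_B(\chi_B-\tau_B(L))$. Each summand is at most the time that the walk restarted at $\tau_B(L)$ spends below its starting point. That time has a fixed integrable law, so these variables are uniformly integrable.

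Since $e^{-S_{B'}}$ is a martingale, $S_{B'}$ returns below $L$ after reaching $L+\Delta$ with probability at most $e^{-\Delta}$. Apply Lemma 3 with $\Delta$ arbitrarily large. With probability tending to one,
$$\chi-\sigma(L)=\sum_B\mathbf 1_{G_B\cap J_B}\big(\chi_B-\tau_B(L)\big).$$
Condition on $\mathscr F_{n_0}$ and apply (21) at the level $L-S_B(n_0)\ge\sqrt L$. This gives $\mathbb E[\chi]-\Sigma(L)\to\omega$. Subtracting $\omega$ from (20) proves the lemma. □

## References

[1] Z. Li, Y. Mo, and F. Hao, "Distributed sequential hypothesis testing with Byzantine sensors," *IEEE Trans. Signal Process.*, 2021, doi:10.1109/TSP.2021.3075147.

[2] Z. Li, Y. Mo, and F. Hao, "Game theoretical approach to sequential hypothesis test with Byzantine sensors," in *Proc. IEEE CDC*, 2019, pp. 2654–2659.

[3] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Trans. Signal Process.*, vol. 66, no. 6, 2018.

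[4] G. Fellouris, E. Bayraktar, and L. Lai, "Efficient Byzantine sequential change detection," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[5] Y.-C. Huang, Y.-J. Huang, and S.-C. Lin, "Asymptotic optimality in Byzantine distributed quickest change detection," arXiv:1909.02686.

[6] J. Pan, Y. Li, and V. Y. F. Tan, "Asymptotic Nash equilibrium for the M-ary sequential adversarial hypothesis testing game," arXiv:2206.09620.

[7] E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," arXiv:2511.10181.

[8] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, no. 1, pp. 1–21, 1977.

[9] G. Fellouris and A. G. Tartakovsky, "Almost optimal sequential tests of discrete composite hypotheses," *Statistica Sinica*, vol. 23, pp. 1717–1741, 2013.

[10] V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests II: Accurate asymptotic expansions for the expected sample size," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

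[11] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

[12] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, no. 5, 2024.

[13] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*. Springer, 1985.

[14] H. H. Permuter, Y.-H. Kim, and T. Weissman, "Interpretations of directed information in portfolio theory, data compression, and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[15] A. Gut, *Stopped Random Walks*, 2nd ed. Springer, 2009.

[16] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[17] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

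[19] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
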